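\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{exa}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nor}{\mathrm{Nor}}

\title{\bf A Short Convergence Proof for Decentralized Deterministic Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
[Grosnit, Cai and Wynter, 2021] analyzed two decentralized actor-critic algorithms with deterministic policies and linear critics, one on-policy and one off-policy. Their convergence proof rests on general stability and averaging theorems for stochastic approximation. We give one short, self-contained proof for both algorithms. The critic theorems are obtained in full, under weaker step-size conditions. The actor theorems are false as printed. We give counterexamples and prove corrected statements, including the step left unproved in that work: the critic stays bounded and tracks its target while the actor moves.
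\end{abstract}

\section{Introduction}

In decentralized multi-agent reinforcement learning, agents with private rewards learn a common critic by averaging parameters over a network. Zhang et al.~\cite{Zhang} analyzed such actor-critic algorithms for stochastic policies, and Grosnit, Cai and Wynter~\cite{GCW} for deterministic ones. The main result of \cite{GCW}, stated there as Theorems 4--7, is almost sure convergence with linear critics. Its proof bounds the critic by an ODE-based stability theorem from \cite{Zhang}, derives consensus by truncating and rescaling as in \cite{BFH}, and invokes a second ODE theorem for the network average. The actor then needs a parametrized Poisson equation and the Kushner--Clark lemma \cite{KC}. Recent two-timescale theorems do not replace this chain. The stability theorem of \cite{Mahadevan} concerns noise that the iterates do not control, while \cite{Singh} assumes that the fast iterate is bounded or projected. Neither involves a network.

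We make three contributions. (1) We prove convergence of the critic with no ODE, no Poisson equation and no prior bound on the iterates. The disagreement between agents obeys a closed recursion, so the network only adds the terms of a convergent series to a single-agent linear recursion. (2) We bound the critic while the actor moves, by telescoping along the trajectory, and obtain the actor's limit directly. (3) We show by examples where the printed actor theorems need correction. The tools are convergence of $L^2$-bounded martingales, mixing of finite Markov chains and the Arzel\`a--Ascoli theorem. Brief proofs of the gradient theorems of \cite{GCW} are included, although convergence does not depend on them.

Several ingredients have precedents. A disagreement bound that is free of the network average appears in \cite{Doan} for a fixed weight matrix. Pathwise analysis of linear recursions goes back to \cite{WZ,Kouritzin}, and our treatment of the noise is the mixingale decomposition \cite{McLeish}. The quadratic form behind temporal-difference learning is studied in \cite{TVR,Ollivier}, and trajectory-wise bounds in \cite{SW}. Our last lemma is a version of the Kushner--Clark lemma, proved by their compactness method. To our knowledge, Lemma~\ref{lem:stab} and Example~\ref{ex:div} are new.

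\section{Background}

There are $N$ agents and a finite state space $\mathcal S$. Agent $i$ picks $a^i\in\R^{n_i}$, and $a=(a^1,\dots,a^N)$. The transition probabilities $P(s'|s,a)$ and mean rewards $R^i(s,a)$ are bounded, as are their first two derivatives in $a$. The observed rewards $r^i_{t+1}$ are uniformly bounded. We write $\bar R$ and $\bar r_{t+1}$ for averages over agents.

The policy $\mu^i_{\theta^i}(s)$ of agent $i$ is $C^2$ in $\theta^i$, and $\theta$ ranges over a compact set $\Theta=\prod_i\Theta^i$. Each matrix $P^\theta(s,s')=P(s'|s,\mu_\theta(s))$ is irreducible and aperiodic, with stationary law $d^\theta$. The objective is $J(\theta)=\sum_s d^\theta(s)\bar R(s,\mu_\theta(s))$. The relative value functions, normalized by $\sum_s d^\theta(s)V_\theta(s)=0$, satisfy
\begin{equation}\label{eq:Q}
Q_\theta(s,a)=\bar R(s,a)-J(\theta)+\sum_{s'}P(s'|s,a)V_\theta(s'),\qquad V_\theta(s)=Q_\theta(s,\mu_\theta(s)).
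\end{equation}
Off-policy, a fixed behavior policy $\pi$ induces an irreducible aperiodic matrix $P^\pi$ with stationary law $d^\pi$, and the objective is $J_\pi(\theta)=\sum_s d^\pi(s)\bar R(s,\mu_\theta(s))$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\nabla$ is the transposed Jacobian.

\section{Local Gradients of Deterministic Policies}

Theorems are numbered as in \cite{GCW}. Proofs are in the Appendix.

\begin{thm}[On-policy gradient]\label{thm:1}
$\nabla_{\theta^i}J(\theta)=\E_{s\sim d^\theta}\big[\nabla_{\theta^i}\mu^i_{\theta^i}(s)\,\nabla_{a^i}Q_\theta(s,\mu_\theta(s))\big]$.
\end{thm}

\begin{thm}[Off-policy gradient]\label{thm:2}
$\nabla_{\theta^i}J_\pi(\theta)=\E_{s\sim d^\pi}\big[\nabla_{\theta^i}\mu^i_{\theta^i}(s)\,\nabla_{a^i}\bar R(s,\mu_\theta(s))\big]$.
\end{thm}

\begin{thm}[Zero-variance limit]\label{thm:3}
Let $k_\sigma$ be probability densities such that $\int k_\sigma f\to f(0)$ as $\sigma\downarrow0$ for every bounded $f$ with bounded gradient. Let $J_\sigma(\theta)$ be the long-run average reward of the stochastic policy with density $k_\sigma(a-\mu_\theta(s))$. Then $\nabla J_\sigma(\theta)\to\nabla J(\theta)$.
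\end{thm}

The regular delta-approximations of \cite{GCW} have this form, by their first and fourth conditions.

\section{Algorithms}

We put the two algorithms of \cite{GCW} in one notation. The critic parameters are $\omega^i_t\in\R^K$ and the features are $\phi_\theta(s,a)\in\R^K$; off-policy, \cite{GCW} calls them $\lambda^i_t$ and $w_\theta$. The features may depend on $\theta$. With critic step $\alpha_t$, actor step $\beta_t$, weights $C_t=(c_t^{ij})$ and projections $\Gamma^i$ onto $\Theta^i$, the updates are
\begin{equation}\label{eq:alg}
\omega^i_{t+1}=\sum_j c^{ij}_t\big(\omega^j_t+\alpha_t\delta^j_t\phi_t\big),\qquad
\theta^i_{t+1}=\Gamma^i\big[\theta^i_t+\beta_tH^i_t\omega^i_t\big].
\end{equation}
Here $\phi_t=\phi_{\vartheta}(s_t,a_t)$ and $H^i_t=\nabla_{\theta^i}\mu^i_{\theta^i_t}(s_t)\,\nabla_{a^i}\phi_\vartheta(s_t,\mu_\vartheta(s_t))$, where $\vartheta$, $a_t$ and $\delta^i_t$ are as follows.

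\paragraph{On-Policy Deterministic Actor-Critic}
Take $\vartheta=\theta_{t-1}$, with $\theta_{-1}=\theta_0$. The action is $a_t=\mu_{\theta_{t-1}}(s_t)$, and
\[
\delta^i_t=r^i_{t+1}-\hat J^i_t+(\phi_{t+1}-\phi_t)^\top\omega^i_t,\qquad
\hat J^i_{t+1}=(1-\alpha_t)\hat J^i_t+\alpha_tr^i_{t+1}.
\]

\paragraph{Off-Policy Deterministic Actor-Critic}
Take $\vartheta=\theta_t$, $a_t\sim\pi(\cdot|s_t)$ and $\delta^i_t=r^i_{t+1}-\phi_t^\top\omega^i_t$. For this algorithm, $P^\theta$ and $d^\theta$ will always stand for $P^\pi$ and $d^\pi$.

\section{Convergence}

The critic theorems concern a fixed policy, that is, $\beta_t\equiv0$ and $\Theta=\{\theta\}$. They identify a limit $\omega_\theta$. The actor theorems concern the ODE
\begin{equation}\label{eq:ode}
\dot\theta=\hat\Gamma[h(\theta)]:=\lim_{\eta\downarrow0}\frac{\Gamma[\theta+\eta h(\theta)]-\theta}{\eta},
\end{equation}
where $\Gamma=(\Gamma^i)_i$ and $h^i(\theta)=\E_{s\sim d^\theta}\big[\nabla_{\theta^i}\mu^i_{\theta^i}(s)\nabla_{a^i}\phi_\theta(s,\mu_\theta(s))\,\omega_\theta\big]$. A solution is an absolutely continuous path in $\Theta$ satisfying \eqref{eq:ode} almost everywhere. Stability and attraction refer to all solutions.

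Let $\bar\theta$ be the piecewise linear path that equals $\theta_t$ at time $\sum_{k<t}\beta_k$. We say that $\theta_t$ \emph{follows} \eqref{eq:ode} if all of these hold:
\begin{enumerate}
\item[(a)] Whenever $\tau_n\to\infty$, a subsequence of $\bar\theta(\tau_n+\cdot)$ converges locally uniformly to a solution.
\item[(b)] If $\theta_t$ has an accumulation point in the domain of attraction of a compact asymptotically stable set, then $\theta_t$ converges to that set.
\item[(c)] If every solution tends to an asymptotically stable equilibrium, then $\theta_t$ converges to one such equilibrium.
\end{enumerate}
The assumptions are listed in the Appendix.

\paragraph{On-Policy Convergence}
Let $\Phi_\theta$ have rows $\phi_\theta(s,\mu_\theta(s))^\top$ and let $\bar R_\theta$ have entries $\bar R(s,\mu_\theta(s))$. Put $D_\theta=\mathrm{Diag}(d^\theta)$ and $T_\theta Q=\bar R_\theta-J(\theta)\one+P^\theta Q$.

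\begin{thm}\label{thm:4}
Fix the policy $\mu_\theta$. Under Assumptions \ref{a:feat}, \ref{a:mat} and \ref{a:step}, almost surely $\frac1N\sum_i\hat J^i_t\to J(\theta)$ and $\omega^i_t\to\omega_\theta$ for all $i$, where $\omega_\theta$ is the unique solution of
\begin{equation}\label{eq:td}
\Phi_\theta^\top D_\theta\big[T_\theta(\Phi_\theta\omega)-\Phi_\theta\omega\big]=0.
\end{equation}
This vector minimizes $\|\Phi_\theta\omega-\Pi T_\theta(\Phi_\theta\omega)\|^2_{D_\theta}$, where $\Pi$ is the $D_\theta$-orthogonal projection onto the range of $\Phi_\theta$.
\end{thm}

\begin{thm}\label{thm:5}
Let Assumptions \ref{a:feat}--\ref{a:step} hold. Almost surely on the event that the critic is bounded, $\omega^i_t-\omega_{\theta_t}\to0$ for all $i$ and $\theta_t$ follows \eqref{eq:ode}. This event has probability one if $\sum_t|\alpha_{t+1}-\alpha_t|<\infty$, in particular if $\alpha_t$ is nonincreasing.
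\end{thm}

\paragraph{Off-Policy Convergence}

\begin{thm}\label{thm:6}
Fix $\theta$. Under Assumptions \ref{a:feat}, \ref{a:mat} and \ref{a:step}, almost surely $\omega^i_t\to\omega_\theta$ for all $i$, where $\omega_\theta$ is the unique solution of
\begin{equation}\label{eq:ls}
\E\big[\phi_\theta(s,a)\phi_\theta(s,a)^\top\big]\,\omega=\E\big[\bar R(s,a)\phi_\theta(s,a)\big],\qquad s\sim d^\pi,\ a\sim\pi(\cdot|s).
\end{equation}
\end{thm}

\begin{thm}\label{thm:7}
Under Assumptions \ref{a:feat}--\ref{a:step}, almost surely $\omega^i_t-\omega_{\theta_t}\to0$ for all $i$ and $\theta_t$ follows \eqref{eq:ode}.
\end{thm}

\begin{remark}
Theorems \ref{thm:5} and \ref{thm:7} depart from the printed statements in two ways. In both cases the printed version is false.

First, \cite{GCW} asserts the conclusion of (c) without its premise. Example~\ref{ex:eq} refutes this for both algorithms. Properties (a)--(c) are what the Kushner--Clark argument invoked there provides.

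Second, \cite{GCW} applies its fixed-policy critic theorem while the actor moves. But the actor's speed grows with the critic, so a large critic can destroy the separation of timescales. (In \cite{KT} the actor step is rescaled to prevent this.) In Example~\ref{ex:div}, all on-policy assumptions of \cite{GCW} hold, yet the critic diverges and the actor oscillates forever. Thus some extra condition is needed in the last sentence of Theorem~\ref{thm:5}. Ours is the bounded-variation condition that \cite{GCW} puts on $\beta_t$, moved to $\alpha_t$.
\end{remark}

\section{Conclusion}

Two properties of the algorithms account for their convergence. All agents apply the same linear map to their critics, which separates consensus from learning. The quadratic form of that map is nonnegative up to a telescoping term, however the policy changes, which keeps the critic bounded. It would be interesting to find natural feature classes for which the premise of (c) holds.

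\section{Appendix}

\subsection*{Assumptions}

Initial values are deterministic, with $\theta_0\in\Theta$. Let $\F_t$ be generated by $s_0$ and by $(a_k,r_{k+1},s_{k+1},C_k)$ for $k<t$.

\begin{asm}[Features]\label{a:feat}
The functions $\phi_\theta(s,a)$ and $\nabla_a\phi_\theta(s,a)$ are bounded and continuous in $(\theta,a)$. On-policy, each $\Phi_\theta$ has full column rank and $\one$ is not in its range. Off-policy, each matrix $W_\theta$ with rows $\int\phi_\theta(s,a)^\top\pi(da|s)$ has full column rank.
\end{asm}

\begin{asm}[Projection]\label{a:proj}
Each $\Gamma^i$ is a measurable nearest-point map, and the convex cones
\[
\Nor(\theta)=\{n:\ n^\top(\theta'-\theta)\le o(|\theta'-\theta|)\text{ as }\theta'\to\theta\text{ in }\Theta\}
\]
have a closed graph.
\end{asm}

\begin{asm}[Random matrices]\label{a:mat}
Each $C_t$ is nonnegative with $C_t\one=\one$. Given $\F_t$, it is independent of $(a_t,r_{t+1},s_{t+1})$. Moreover $\one^\top\E[C_t|\F_t]=\one^\top$, and $\E[C_t^\top\Pi_\perp C_t|\F_t]$ has spectral norm at most a constant $\rho<1$, where $\Pi_\perp=I-\one\one^\top/N$.
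\end{asm}

\begin{asm}[Step sizes]\label{a:step}
The steps are deterministic, with $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Unless the policy is fixed, $\beta_t>0$, $\sum\beta_t=\infty$ and $\beta_t=o(\alpha_t)$.
\end{asm}

These are the assumptions of \cite{GCW}, with three points made explicit that the proofs there rely on. The features are continuous (those proofs use Lipschitz dependence on $\theta$). The conditions on $C_t$ hold given the past and the current transition, with a single $\rho$. Finally, $\Theta$ is regular. The closed-graph condition holds if each $\Theta^i$ is cut out by finitely many $C^1$ inequalities with linearly independent active gradients, which is the setting of the Kushner--Clark lemma, and also if $\Theta$ is convex \cite[Theorems 6.9 and 6.14]{RW}. We drop the conditions $\alpha_{t+1}/\alpha_t\to1$ and $\sum|\beta_{t+1}-\beta_t|<\infty$, and the lower bound on nonzero weights.

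Some power of $P^\theta$ is positive. That power, and all higher ones, remain positive near $\theta$. By compactness, a single power has entries bounded below on $\Theta$, so Doeblin's bound gives
\begin{equation}\label{eq:mix}
\sup_{\theta,s}\big|(P^\theta)^n(s,\cdot)-d^\theta\big|\to0 .
\end{equation}
In particular, $d^\theta$ is continuous in $\theta$.

\subsection*{Proof of Theorems \ref{thm:1}--\ref{thm:3}}

Put $a=\mu_{\theta'}(s)$ in \eqref{eq:Q} and average over $s\sim d^{\theta'}$. Stationarity gives the performance difference formula (see \cite{Cao}):
\[
J(\theta')-J(\theta)=\sum_sd^{\theta'}(s)\big[Q_\theta(s,\mu_{\theta'}(s))-Q_\theta(s,\mu_\theta(s))\big].
\]
Since $Q_\theta$ is $C^1$ in $a$ and $d^{\theta'}\to d^\theta$ as $\theta'\to\theta$, expanding the bracket proves Theorem~\ref{thm:1}. Theorem~\ref{thm:2} is the chain rule.

For Theorem~\ref{thm:3}, move the noise into the environment, as in \cite{Todorov}. Write $f_\sigma(a)=\int k_\sigma(u)f(a+u)\,du$. Then $J_\sigma(\theta)$ is the average reward of $\mu_\theta$ in the model $(P_\sigma,\bar R_\sigma)$. Smoothing commutes with $\nabla_a$, so $P_\sigma$, $\bar R_\sigma$ and their gradients converge pointwise to $P$, $\bar R$ and theirs. For small $\sigma$ the smoothed chain is therefore irreducible and aperiodic at and near $\theta$, and Theorem~\ref{thm:1} applies to it. By \eqref{eq:Q}, the resulting formula is continuous in those gradients and in $d$ and $V$. These two vectors depend continuously on the transition matrix $P$ and reward vector $R$, because they solve the nonsingular systems $d^\top(I-P+\one\one^\top)=\one^\top$ and $(I-P+\one d^\top)V=R-\one d^\top R$. \qed

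\subsection*{Proof of Theorems \ref{thm:4} and \ref{thm:6}}

We allow the actor to move, so that the argument also serves Theorems \ref{thm:5} and \ref{thm:7}. Let $X_t$ be the matrix with rows $(\omega^i_t)^\top$. Let $\Omega_0$ be the whole sample space if the policy is fixed, and the event $\{\sup_t|X_t|<\infty\}$ otherwise.

We have $\delta^i_t\phi_t=b^i_t-A_t\omega^i_t$, where
\[
\begin{array}{lll}
\text{on-policy:}&A_t=\phi_t(\phi_t-\phi_{t+1})^\top,&b^i_t=(r^i_{t+1}-\hat J^i_t)\phi_t,\\[2pt]
\text{off-policy:}&A_t=\phi_t\phi_t^\top,&b^i_t=r^i_{t+1}\phi_t .
\end{array}
\]
These are uniformly bounded, since the update of $\hat J^i_t$ is a convex combination once $\alpha_t\le1$. The key point is that $A_t$ does not depend on $i$. Let $x_t$ and $b_t$ be the averages of $\omega^i_t$ and $b^i_t$ over agents.

\begin{lem}[Removing the network]\label{lem:net}
Almost surely, $\omega^i_t-x_t\to0$ for all $i$, and
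\[
x_{t+1}=x_t+\alpha_t(b_t-A_tx_t)+m_t\quad\text{with }\textstyle\sum_t m_t\text{ convergent.}
\]
\end{lem}

\begin{proof}
Let $B_t$ have rows $(b^i_t)^\top$. The local update turns the disagreement $Y_t=\Pi_\perp X_t$ into $Z_t=Y_t(I-\alpha_tA_t)^\top+\alpha_t\Pi_\perp B_t$. Since $C_t\one=\one$,
\[
Y_{t+1}=\Pi_\perp C_tZ_t,\qquad m_t^\top=\one^\top C_tZ_t/N .
\]
Given $\F_t$, the matrices $C_t$ and $Z_t$ are independent. With $\|\cdot\|=(\E|\cdot|^2)^{1/2}$, there are thus constants $\rho'<1$ and $c$ such that, for large $t$,
\[
\|Y_{t+1}\|\le\sqrt\rho\,\|Z_t\|\le\rho'\|Y_t\|+c\alpha_t .
\]
Convolution with a geometric sequence preserves $\ell^2$, so $\sum\E|Y_t|^2$ and $\sum\E|Z_t|^2$ are finite. Hence $Y_t\to0$ almost surely. Also $\E[m_t^\top|\F_t]=\one^\top\E[Z_t|\F_t]/N=0$ and $|m_t|\le|Z_t|$, so $\sum m_t$ is an $L^2$-bounded martingale.
\end{proof}

Given steps $\gamma_t$, call a sequence $\zeta_t$ \emph{$\gamma$-negligible} if, for every $T>0$,
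\[
\sup\Big\{\Big|\sum_{t\le k<n}\zeta_k\Big|:\ \sum_{t\le k<n}\gamma_k\le T\Big\}\to0\qquad(t\to\infty).
\]
This is the noise condition of \cite{KC}. Such sequences form a vector space, which contains the terms of any convergent series and every $o(\gamma_t)$ sequence.

If $f_t$ is uniformly bounded and $\F_{t+1}$-measurable, and $\gamma\in\ell^2$ is deterministic, then for every lag $L$,
\begin{equation}\label{eq:lag}
\sum_{t\ge L}\gamma_t\big(f_t-\E[f_t|\F_{t-L}]\big)\quad\text{converges almost surely.}
\end{equation}
Indeed, the bracket is the sum over $0\le k\le L$ of $\E[f_t|\F_{t+1-k}]-\E[f_t|\F_{t-k}]$, and for each $k$ these are bounded martingale differences.

Call such a sequence $f_t$ \emph{admissible} if $\E[f_t|\F_t]=F(\theta_{t-1},\theta_t,s_t)$ with $F$ continuous. Its \emph{mean} is the continuous function $f(\theta)=\sum_sd^\theta(s)F(\theta,\theta,s)$.

\begin{lem}[Averaging]\label{lem:avg}
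Let $f_t$ be admissible.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ there are $L$ and $\delta>0$ such that, with $\hat\beta_t=\beta_{t-L}+\dots+\beta_{t-1}$,
\[
\big|\E[f_t|\F_{t-L}]-f(\theta_{t-L})\big|\le\varepsilon\quad\text{on the event }\ \hat\beta_t(1+|X_{t-L}|)\le\delta .
\]
\item[(ii)] For deterministic steps $\gamma\in\ell^2$, the sequence $\gamma_t(f_t-f(\theta_t))$ is $\gamma$-negligible almost surely on $\Omega_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\theta=\theta_{t-L}$. One step of \eqref{eq:alg} multiplies $1+|X_k|$ by at most a constant, and $|\theta_{k+1}-\theta_k|\le c\beta_k|X_k|$. On the stated event, which belongs to $\F_{t-L}$, all of $\theta_{t-L},\dots,\theta_t$ therefore lie within $c_L\delta$ of $\theta$, with $c_L$ deterministic. Replace these parameters by $\theta$, both in $F$ and in the $L-1$ transitions from $s_{t-L+1}$ to $s_t$. By \eqref{eq:mix}, we can fix $L$ so that the resulting expectation is within $\varepsilon/2$ of $f(\theta)$. By uniform continuity, the replacement costs at most $\varepsilon/2$ when $\delta$ is small.

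(ii) On $\Omega_0$, the event in (i) holds for all large $t$, and $\theta_t-\theta_{t-L}\to0$. By \eqref{eq:lag}, the supremum defining negligibility has upper limit at most $\varepsilon T$. Let $\varepsilon\downarrow0$ along a sequence.
\end{proof}

The next lemma is deterministic and needs no bound on the iterates.

\begin{lem}[Contraction]\label{lem:lin}
Let $A_t,\bar A_t$ be bounded matrices, and suppose $u^\top\bar A_tu\ge\kappa|u|^2$ for all $u,t$ and some $\kappa>0$. If $\alpha_t(A_t-\bar A_t)$ and $\zeta_t$ are $\alpha$-negligible and $e_{t+1}=e_t-\alpha_tA_te_t+\zeta_t$, then $e_t\to0$.
\end{lem}

\begin{proof}
Let $c$ bound the matrices and fix $0<T\le1/(4c)$. Cut the large times into consecutive blocks $[t,n)$ on which the steps sum to between $T$ and $2T$. On a block, $\Delta=\max_{t\le k\le n}|e_k-e_t|$ satisfies $\Delta\le2cT(|e_t|+\Delta)+o(1)$, so $\Delta\le4cT|e_t|+o(1)$. Sum the recursion, replacing $e_k$ by $e_t$ and then $A_k$ by $\bar A_k$. With $M=\sum_{t\le k<n}\alpha_k\bar A_k$, this gives
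\[
|e_n-(I-M)e_t|\le8c^2T^2|e_t|+o(1)(1+|e_t|).
\]
Also $|(I-M)e_t|^2\le(1-2\kappa T+4c^2T^2)|e_t|^2$. For small enough $T$ we get $|e_n|\le(1-\kappa T/2)|e_t|+o(1)$ on all late blocks. So $e_t\to0$ along block endpoints, and the bound on $\Delta$ covers the other times.
\end{proof}

We now identify the limit. The sequence $A_t$ is admissible. Its mean $A(\theta)$ is $\Phi_\theta^\top D_\theta(I-P^\theta)\Phi_\theta$ on-policy, and the matrix in \eqref{eq:ls} off-policy. Let $u\ne0$. On-policy, $v=\Phi_\theta u$ is not constant, so stationarity and irreducibility give
\[
u^\top A(\theta)u=\tfrac12\sum_{s,s'}d^\theta(s)P^\theta(s,s')\,(v(s)-v(s'))^2>0 .
\]
Off-policy, Jensen's inequality gives $u^\top A(\theta)u\ge\sum_sd^\pi(s)(W_\theta u)(s)^2>0$. By compactness, there is $\kappa>0$ with
\begin{equation}\label{eq:pos}
u^\top A(\theta)u\ge\kappa|u|^2\quad\text{for all }u\text{ and }\theta.
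\end{equation}
Hence \eqref{eq:td} and \eqref{eq:ls} each have a unique solution $\omega_\theta$, continuous in $\theta$. Equation \eqref{eq:td} says that $\Pi T_\theta(\Phi_\theta\omega)=\Phi_\theta\omega$, which proves the last claim of Theorem~\ref{thm:4}.

Now work on $\Omega_0$. There $|\theta_{t+1}-\theta_t|=o(\alpha_t)$, so by telescoping and uniform continuity, the increments of any continuous function of $\theta_t$ are $\alpha$-negligible.

On-policy, $\bar r_{t+1}$ is admissible with mean $J(\theta)$. Apply Lemma~\ref{lem:lin} to $e_t=\frac1N\sum_i\hat J^i_t-J(\theta_t)$, with both matrices equal to $1$ and
\[
\zeta_t=\alpha_t(\bar r_{t+1}-J(\theta_t))-(J(\theta_{t+1})-J(\theta_t)),
\]
which is negligible by Lemma~\ref{lem:avg}. We obtain $e_t\to0$, and thus $b_t=(\bar r_{t+1}-J(\theta_t))\phi_t+o(1)$.

For both algorithms, $b_t-A_t\omega_{\theta_t}$ is therefore $o(1)$ plus an admissible sequence, whose mean vanishes by \eqref{eq:td} or \eqref{eq:ls}. By Lemmas \ref{lem:net} and \ref{lem:avg}, we may apply Lemma~\ref{lem:lin} to $e_t=x_t-\omega_{\theta_t}$, with $\bar A_t=A(\theta_t)$ and
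\[
\zeta_t=\alpha_t(b_t-A_t\omega_{\theta_t})+m_t-(\omega_{\theta_{t+1}}-\omega_{\theta_t}).
\]
Since $\omega^i_t-x_t\to0$, we conclude that
\begin{equation}\label{eq:track}
\omega^i_t-\omega_{\theta_t}\to0\quad\text{for all $i$, almost surely on }\Omega_0 .
\end{equation}
For a fixed policy, this completes the proof of Theorems \ref{thm:4} and \ref{thm:6}. \qed

\subsection*{Proof of Theorems \ref{thm:5} and \ref{thm:7}}

\begin{lem}[Boundedness]\label{lem:stab}
Off-policy, $\sup_t|X_t|<\infty$ almost surely. The same holds on-policy if $\sum_t|\alpha_{t+1}-\alpha_t|<\infty$.
\end{lem}

\begin{proof}
The symmetric part of $A_t$ is $G_t+S_t-S_{t+1}$, where on-policy
\[
G_t=\tfrac12(\phi_t-\phi_{t+1})(\phi_t-\phi_{t+1})^\top,\qquad S_t=\tfrac12\phi_t\phi_t^\top,
\]
and off-policy $G_t=A_t$ and $S_t=0$. The matrices $G_t$ are positive semidefinite and admissible. By stationarity their mean is the symmetric part of $A(\theta)$. Take $L$ and $\delta$ from Lemma~\ref{lem:avg}(i) for $G_t$ and $\varepsilon=\kappa/2$.

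Define the $\F_t$-measurable quantities
\[
y_t=x_t-\sum_{k<t}m_k,\qquad v_t=(1+|y_t|^2)^{1/2},\qquad u_t=y_t/v_t .
\]
From here on, constants may depend on the sample path. Lemma~\ref{lem:net} gives $y_{t+1}=y_t-\alpha_tA_ty_t+O(\alpha_t)$ and $1+|X_t|=O(v_t)$. Hence $v_{t+1}/v_t=1+O(\alpha_t)$, $u_{t+1}-u_t=O(\alpha_t)$, and
\[
\log\frac{v_{t+1}}{v_t}\le\frac{v_{t+1}^2-v_t^2}{2v_t^2}\le\alpha_t\Big(\frac c{v_t}-u_t^\top A_tu_t\Big)+O(\alpha_t^2).
\]
We make three replacements on the right. Each changes it by the terms of a convergent series.
\begin{itemize}
\item Replace $A_t$ by $G_t$. The series $\sum\alpha_tu_t^\top(S_t-S_{t+1})u_t$ is zero off-policy. On-policy it converges by summation by parts, since $S_t$ is bounded and $\alpha_tu_tu_t^\top$ has bounded variation and tends to $0$.
\item Replace $u_t$ by $u_{t-L}$. The error is $O(\alpha_t(\alpha_{t-L}+\dots+\alpha_{t-1}))$, which is summable.
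\item Replace $u_{t-L}^\top G_tu_{t-L}$ by $q_t=u_{t-L}^\top\E[G_t|\F_{t-L}]u_{t-L}\ge0$, using \eqref{eq:lag}.
\end{itemize}
It remains to bound $\alpha_t(c/v_t-q_t)$ when $t$ and $v_t$, and hence $v_{t-L}$, are large. If $\hat\beta_t(1+|X_{t-L}|)\le\delta$, then Lemma~\ref{lem:avg}(i) and \eqref{eq:pos} give $q_t\ge\kappa|u_{t-L}|^2/2\ge\kappa/4$, so the term is negative. Otherwise $1/v_t=O(\hat\beta_t)$, so the term is at most $O(\alpha_t\hat\beta_t)$, which is summable.

Thus there are $t_0$, a level $v_*$ and a convergent series $\sum\xi_t$ such that $\log(v_{t+1}/v_t)\le\xi_t$ whenever $t\ge t_0$ and $v_t\ge v_*$. After $t_0$, every excursion above $v_*$ starts at height $O(v_*+v_{t_0})$. During it, $\log v_t$ rises by at most $\sup_{n\le n'}|\sum_{k=n}^{n'}\xi_k|<\infty$. So $v_t$ is bounded, and so is $X_t$.
\end{proof}

\begin{lem}[Projected recursion]\label{lem:ode}
Let $h$ be continuous and $\theta_{t+1}=\Gamma[\theta_t+\beta_tg_t]$. If $g_t$ is bounded and $\beta_t(g_t-h(\theta_t))$ is $\beta$-negligible, then $\theta_t$ follows \eqref{eq:ode}.
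\end{lem}

\begin{proof}
(a) Write $\theta_{t+1}=\theta_t+\beta_t(g_t-n_t)$. The nearest-point property gives $|n_t|\le|g_t|$ and $n_t\in\Nor(\theta_{t+1})$. So $\bar\theta$ is Lipschitz, and by Arzel\`a--Ascoli a subsequence of its shifts converges to a Lipschitz path $z$ in $\Theta$.

Let $z$ be differentiable at $\tau>0$, and put $\theta=z(\tau)$, $u=\dot z(\tau)$ and $n=h(\theta)-u$. By negligibility, $(z(\tau+\eta)-\theta)/\eta$ is a limit of $\beta$-weighted averages of $h(\theta_t)-n_t$, over times at which $\theta_t$ and $\theta_{t+1}$ are within $O(\eta)$ of $\theta$. By the closed graph, the distance from these $n_t$ to the closed convex set $\Nor(\theta)$ tends uniformly to $0$ with $\eta$. Hence $n\in\Nor(\theta)$. Since $z$ lies in $\Theta$ on both sides of $\tau$, we get $n^\top u=0$.

The quotients $(\Gamma[\theta+\eta h(\theta)]-\theta)/\eta$ are bounded. Let $v$ be a limit point as $\eta\downarrow0$. Then $n^\top v\le0$. Comparing the nearest point with $z(\tau+\eta)\in\Theta$ gives $|v-h(\theta)|\le|n|$. Therefore
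\[
|n|^2\ge|v-u-n|^2\ge|v-u|^2+|n|^2 .
\]
So $v=u$: the limit in \eqref{eq:ode} exists and equals $\dot z(\tau)$.

(b), (c) The accumulation points of $\theta_t$ form a compact set $\Lambda$. By (a), each point of $\Lambda$ starts a solution that stays in $\Lambda$. So $\Lambda$ meets an asymptotically stable set $E$, namely the given set in (b) or a single equilibrium in (c).

Take any $\varepsilon>0$ so small that $E$ attracts its $\varepsilon$-neighborhood. Choose $0<\delta<\varepsilon$ so that solutions starting within $\delta$ of $E$ stay within $\varepsilon/2$. If $\limsup\mathrm{dist}(\theta_t,E)>\varepsilon$, then $\bar\theta$ makes infinitely many passages from distance $\delta$ to distance $\varepsilon$, staying between the two. Apply (a) at their starting times. The limit is a solution that starts at distance $\delta$ and either reaches distance $\varepsilon$ or stays at distance at least $\delta$ forever. Both are impossible, so $\theta_t\to E$.
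\end{proof}

Take $g^i_t=H^i_t\omega^i_t$. On $\Omega_0$ this is bounded, and it equals $H^i_t\omega_{\theta_t}+o(1)$ by \eqref{eq:track}. The sequence $H^i_t\omega_{\theta_t}$ is admissible with mean $h^i(\theta)$. So Lemma~\ref{lem:avg}(ii), with $\gamma=\beta$, verifies the hypothesis of Lemma~\ref{lem:ode} almost surely on $\Omega_0$. Together with \eqref{eq:track} and Lemma~\ref{lem:stab}, this proves both theorems. \qed

\subsection*{Counterexamples to the printed statements}

The examples justify the Remark and play no part in the proofs. In both, $N=K=1$ and $\Theta=[-1,1]$.

\begin{exa}[The limit need not be stable]\label{ex:eq}
Let $\mu_\theta(s)=\theta^2$ and $\theta_0=0$. Take uniform transitions on $\mathcal S=\{1,2\}$, $R(s,a)=s$, $\phi(s,a)=s+\sin a$, and a standard Gaussian $\pi$. In either algorithm $H_t=0$, so $\theta_t=0$ for all $t$. Negating the rewards leaves this trajectory unchanged and turns $h$ into $-h$. The point $0$ cannot be asymptotically stable for both scalar equations $\dot\theta=\pm h(\theta)$.
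\end{exa}

\begin{exa}[The on-policy critic can diverge]\label{ex:div}
Let all rewards and $\hat J_0$ be zero, and let $\mu_\theta(s)=\theta$ and $\theta_0=1$.

\emph{The model.} A state $(\ell,\sigma_1,\sigma_2,\sigma_3)\in\{1,2\}\times\{\pm1\}^3$ holds a level and the signs of the last three actions. Start at $(1,-1,-1,-1)$. For a sign $\sigma$, let the kernel $P_\sigma$ jump to a uniformly random state if $\sigma=\sigma_1=\sigma_2=\sigma_3$. Otherwise it moves to $(\ell',\sigma,\sigma_1,\sigma_2)$, where $\ell'=3-\ell$ if $\sigma=\sigma_1=\sigma_2$ and $\ell'=\ell$ if not. With $U$ the uniform kernel, set
\[
P(\cdot|\cdot,a)=p(a)P_++p(-a)P_-+(1-p(a)-p(-a))U,
\]
where $p:\R\to[0,1]$ is smooth, vanishes on $(-\infty,0]$, and equals $1$ exactly on $[\frac12,\infty)$. Under any constant action, a uniform jump can be reached from every state. So each $P^\theta$ is irreducible and aperiodic.

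Let $\phi(s,a)=\ell+\chi(a)$, where $\chi$ is smooth and compactly supported, with $\chi(a)=0$ and $\chi'(a)=-\mathrm{sign}\,a$ at $a\in\{\pm\frac12,\pm1\}$. Assumption~\ref{a:feat} holds. As long as the actions take these four values, the algorithm reads
\[
a_{t+2}=\Gamma[a_{t+1}-\beta_t\omega_t\,\mathrm{sign}\,a_t],\qquad
\omega_{t+1}=\big(1+\alpha_t\ell_t(\ell_{t+1}-\ell_t)\big)\omega_t .
\]

\emph{The trajectory.} Let $t_1=0$ and $t_{k+1}=t_k+2\lceil k^{1/4}\rceil+1$, so that $t_k\asymp k^{5/4}$. Suppose $\beta_t\omega_t=\frac12$ at the times $t_k$ and $\beta_t\omega_t\ge2$ at all others. Then the actions come in runs of alternating sign: $\pm(1,1,\frac12)$ starting at each $t_k$, and $\pm(1,1)$ in between. No random jump occurs, and the level changes only in the steps $t=t_k+2$. In such a step, $\omega_t$ is multiplied by $1+\alpha_t$ if $k$ is odd and by $1-2\alpha_t$ if $k$ is even.

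\emph{The step sizes.} Let $\alpha_t=c_t(t+8)^{-2/3}$, where $c_t$ starts at $3$ and interpolates linearly between the value $3$ at $t_k+2$ for odd $k$ and the value $1$ for even $k$. Then $\alpha_{t+1}/\alpha_t\to1$. Define $\omega_t$ by the positive factors above. For odd $k$, the $k$th and $(k+1)$th factors have product at least $(1+3\varepsilon_k)(1-2\varepsilon_k)$, where $\varepsilon_k=(t_k+10)^{-2/3}\asymp k^{-5/6}$. So $\log(\omega_t/\omega_0)$ grows at least like a multiple of $t^{2/15}$, and for large $\omega_0$ we have $\omega_t\ge2(t+1)$ for all $t$.

Set $\beta_{t_k}=1/(2\omega_{t_k})$, and $\beta_t=1/(t+1)$ at all other times. By induction, the algorithm produces exactly the trajectory described. Since $\sum1/t_k<\infty$, we have $\sum\beta_t=\infty$ and $\sum|\beta_{t+1}-\beta_t|<\infty$; also $\beta_t=o(\alpha_t)$. All on-policy assumptions of \cite{GCW} hold, yet $\omega_t\to\infty$ and $\theta_t$ visits both $1$ and $-1$ infinitely often.
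\end{exa}

\end{document}
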